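\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\sign{{\rm sign}}
\def\ep{\hfill $\Box$}

\title{A Short Proof That Triangular Estimation Is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonald and Combes determined how many binary tasks are needed to learn the reliability of each worker in a crowd, by giving a lower bound for all estimators and an upper bound for their algorithm, Triangular Estimation (TE). We give short, elementary proofs of both bounds, for the same algorithm, over the full range of parameters, and with better constants. The lower bound comes from one orthogonal expansion. The upper bound comes from two observations: the empirical correlations involving a worker become independent once her performance is fixed, and the estimate of TE is a geometric mean of two quantities that are easy to control. The new arguments also avoid two incorrect steps in the original proofs.
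\end{abstract}

\section{Introduction}

A crowdsourcing platform collects answers from workers of unequal skill, and usually has no correct answers against which to grade them. It must therefore learn whom to trust from the way the workers agree with each other. For binary tasks, \citet{BC17} showed that an explicit function of the pairwise agreement rates, called TE, does so at the minimax rate. Their result consists of a lower bound and an upper bound. We simplify the proof of each.

(i) For the lower bound, we expand the law of the answers in orthogonal monomials. This gives one inequality that handles both hard instances. It replaces a six-case enumeration and a separate analysis of a likelihood ratio.

(ii) For the upper bound, the main obstacle is a sum of dependent empirical correlations, each with its own random denominator. We condition on \emph{how many} tasks two workers share, rather than on \emph{which} tasks. All correlations with a given worker then depend on her through the same empirical average, and no random quadratic form has to be controlled. A factorization of the estimator removes the case analysis from the bound on absolute values. Two lemmas now do the work of seven auxiliary statements.

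No result of \citet{BC17} is used. The outside tools are textbook inequalities, stated where they are needed.

\section{Related Work}

The model is the one-coin case of that of \citet{DS79}. Reliabilities are recovered from triples of workers by \citet{JGP13}, and by \citet{ZCZJ14} as a starting point for expectation-maximization. Among later works, \citet{Fu20} analyze a triplet method for weak supervision, with a bound in expectation that depends on the smallest accuracy of a source. \citet{Ma19} fit a rank-one matrix to the correlations by gradient descent, and \citet{Ma23} use TE as a subroutine when tasks are of two types. We know of no earlier proof of the two theorems below other than that of \citet{BC17}.

We keep the overall plan of that proof: two-point tests for the lower bound, and concentration followed by a deterministic argument for the upper bound. Two of our techniques are borrowed from elsewhere. Bounding the $\chi^2$ divergence between mixtures by an orthogonal expansion is standard for Gaussian mixtures \citep{CL11,WY20}. Comparing sampling without replacement to sampling with replacement is due to \citet{H63}.

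Sections~\ref{sec:model} and~\ref{sec:iden} set up the problem. Sections~\ref{sec:lower} and~\ref{sec:te} state the two bounds and explain their proofs, which are given in full in Appendices~\ref{app:lower} and~\ref{app:upper}. Appendix~\ref{app:prior} documents the two incorrect steps.

\section{Model}\label{sec:model}

There are $n\ge3$ workers and $t\ge1$ tasks. The parameters are a response probability $\alpha\in(0,1]$ and a vector of reliabilities $\theta\in[-1,1]^n$. For worker $i$ and task $s$ we observe
\[
X_i(s)=G(s)\,U_i(s)\,V_i(s)\in\{-1,0,1\}.
\]
The true label $G(s)$ is uniform on $\{-1,1\}$. The variable $U_i(s)\in\{0,1\}$ has mean $\alpha$ and says whether the worker responds. The variable $V_i(s)\in\{-1,1\}$ has mean $\theta_i$ and says whether she is right. All these variables are independent. We write $P_\theta$ for the law of the vector $X(s)$, and $\PP_\theta$ or $\PP$ for probabilities involving the whole sample.

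\section{Identifiability}\label{sec:iden}

Put
\[
A(\theta)=\min_k\ \max_{i,j\ne k,\ i\ne j}\sqrt{|\theta_i\theta_j|},\qquad B(\theta)=\sum_{i=1}^n\theta_i .
\]
The answers of two distinct workers to a common task have correlation $C_{ij}=\theta_i\theta_j$. Hence, for distinct $i,j,k$,
\begin{equation}\label{eq:ident}
C_{ij}\,\theta_k^2=C_{ik}C_{jk},\qquad B(\theta)\,\theta_k=\theta_k^2+\sum_{\ell\ne k}C_{\ell k}.
\end{equation}
The first identity determines $|\theta_k|$ if $A(\theta)>0$. The second then determines the sign of $\theta_k$ if $B(\theta)>0$. The bounds concern the class
\[
\Theta_{a,b}=\{\theta\in[-1,1]^n:\ A(\theta)\ge a,\ B(\theta)\ge b\}.
\]

\section{Lower bound on the minimax error}\label{sec:lower}

\begin{theo}\label{th:lower}
Let $a,b\in(0,1)$, $0<\epsilon<\min(a,(1-a)/2,1/4)$ and $0<\delta<1/4$. Set
\[
T_1=\frac{1-a}{192\,\alpha^2a^4\epsilon^2}\ln\frac1{4\delta},\qquad
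T_2=\frac{(1-a)^4(n-4)}{96\,\alpha^2a^2b^2}\ln\frac1{4\delta}.
\]
If $t\le\max(T_1,T_2)$, then every estimator $\hat\theta$, even one that knows $\alpha$, satisfies
\[
\sup_{\theta\in\Theta_{a,b}}\PP_\theta\big(\|\hat\theta-\theta\|_\infty\ge\epsilon\big)\ge\delta .
\]
\end{theo}

\paragraph{Outline of proof.}
Each of $T_1,T_2$ comes from two parameters that are $2\epsilon$ apart and whose laws have small Kullback--Leibler divergence $D$. For $S\subseteq\{1,\dots,n\}$ write $x_S=\prod_{i\in S}x_i$, and define
\begin{equation}\label{eq:f}
f_\theta(x)=\frac12\prod_{i=1}^n(1+\theta_ix_i)+\frac12\prod_{i=1}^n(1-\theta_ix_i)=\sum_{|S|\text{ even}}\theta_S\,x_S .
\end{equation}

\begin{lemma}\label{lem:kl}
Let $\theta,\theta'\in[-1,1]^n$. If $f_\theta\ge\mu>0$ on $\{-1,0,1\}^n$, then
\[
D(P_{\theta'}\|P_\theta)\le\frac1\mu\sum_{|S|\text{\rm\ even}}\alpha^{|S|}(\theta'_S-\theta_S)^2 .
\]
\end{lemma}

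For the first pair of parameters this sum has a single nonzero term. For the second it factorizes.

\paragraph{Relation with prior work.}
This is Theorem~1 of \citet{BC17}, with $192$ and $96$ in place of $512$ and $1024$. That statement is printed with a minimum over $\theta$. A supremum is clearly intended, since a constant estimator is exact at one parameter. Our second pair is theirs. Our first pair is different, but follows their idea of moving only one of three correlations.

\section{Triangular estimation}\label{sec:te}

\paragraph{TE algorithm.}
The estimator of \citet{BC17} is an empirical version of \eqref{eq:ident}. For $i\ne j$ let
\[
N_{ij}=\sum_{s=1}^t|X_i(s)X_j(s)|,\qquad
\hat C_{ij}=\frac{1}{\max(N_{ij},1)}\sum_{s=1}^tX_i(s)X_j(s).
\]
For each $k$, choose distinct $i,j\ne k$ with $|\hat C_{ij}|$ maximal, and set
\[
|\hat\theta_k|=\sqrt{\big|\hat C_{ik}\hat C_{jk}/\hat C_{ij}\big|},\qquad
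w_k=\hat\theta_k^2+\sum_{\ell\ne k}\hat C_{\ell k},
\]
where $|\hat\theta_k|=0$ if $\hat C_{ij}=0$. Choose $k^*$ with $|w_{k^*}|$ maximal. Give $\hat\theta_{k^*}$ the sign of $w_{k^*}$, and every other $\hat\theta_k$ the sign of $\hat\theta_{k^*}\hat C_{kk^*}$. Ties are broken arbitrarily, and $\sign(0)=+$.

\paragraph{Minimax optimality.}
The next bound matches Theorem~\ref{th:lower} up to constants and the factor $n^2$ inside the logarithm, provided that $n\ge5$, $a$ stays away from $1$ and $\delta$ stays away from $1/4$.

\begin{theo}\label{th:upper}
Let $a\in(0,1)$, $b>0$, $0<\epsilon\le\min(b/2,1)$ and $0<\delta<1$. Set
\[
T_1'=\frac{2304}{\alpha^2a^4\epsilon^2}\ln\frac{3n^2}\delta,\qquad
T_2'=\frac{256\,n}{\alpha^2a^2b^2}\ln\frac{3n^2}\delta .
\]
If $\theta\in\Theta_{a,b}$ and $t\ge\max(T_1',T_2')$, then TE satisfies $\PP_\theta(\|\hat\theta-\theta\|_\infty\ge\epsilon)\le\delta$.
\end{theo}

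\paragraph{Outline of proof.}
Write $B=B(\theta)$. Denote the errors in the correlations, and their row sums, by
\[
E_{jk}=\hat C_{jk}-\theta_j\theta_k\quad(j\ne k),\qquad R_k=\sum_{j\ne k}E_{jk}.
\]

\begin{lemma}\label{lem:conc}
Suppose $B\ge0$ and $0<\gamma\le1$. With probability at least $1-3n^2e^{-\alpha^2\gamma^2t/4}$,
\[
\max_{j\ne k}|E_{jk}|\le\gamma\qquad\text{and}\qquad\max_k|R_k|\le\gamma(\sqrt n+B).
\]
\end{lemma}

To see where $\sqrt n+B$ comes from, let $\bar\theta_k$ be the average of $V_k(s)$ over the tasks that worker $k$ answered. Then
\[
R_k=\sum_{j\ne k}\big(\hat C_{jk}-\theta_j\bar\theta_k\big)+(B-\theta_k)(\bar\theta_k-\theta_k).
\]
Given $U_k$, $V_k$ and positive counts $N_{jk}$, the terms of the sum are independent and centered, which accounts for $\sqrt n$. The last term is the error of one empirical mean, multiplied by about $B$.

The rest of the proof is deterministic.

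\begin{lemma}\label{lem:det}
Suppose $A(\theta)\ge a>0$ and $0<\epsilon\le\min(B/2,1)$. If $\max_{j\ne k}|E_{jk}|\le a^2\epsilon/24$ and $\max_k|R_k|\le aB/6$, then $\|\hat\theta-\theta\|_\infty<\epsilon$.
\end{lemma}

Here we write $|\hat\theta_k|=\sqrt{|pq|}$ with both $p$ and $q$ close to $\theta_k$. A geometric mean lies between its two arguments, so the square root costs nothing, even near $0$.

\paragraph{Relation with prior work.}
Theorem~\ref{th:upper} contains Theorem~2 of \citet{BC17}, which assumes $\epsilon<\min(b/3,1)$, has larger logarithms, and is obtained there with constants $69120$ and $1920$. The sign step in Lemma~\ref{lem:det} is a condensed form of their argument. The conditioning in Lemma~\ref{lem:conc} and the treatment of absolute values are new to this proof.

\section{Conclusion}

Both bounds follow from the rank-one structure of the model with little computation. The proof of Lemma~\ref{lem:conc} relies on the tasks shared by two workers forming a uniformly random subset of those answered by either one. It does not cover assignments fixed in advance, which lie outside the model considered here.

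\appendix

\section{Proof of Theorem 1}\label{app:lower}

\paragraph{Proof of Lemma~\ref{lem:kl}.}
Let $P_0$ be the law of $X$ when $\theta=0$. Given $G=g$, the vector $X$ has density $\prod_i(1+g\theta_ix_i)$ with respect to $P_0$, so $P_\theta$ has density $f_\theta$. Since $\ln z\le z-1$,
\[
D(P_{\theta'}\|P_\theta)\le\EE_0\frac{f_{\theta'}^2}{f_\theta}-1=\EE_0\frac{(f_{\theta'}-f_\theta)^2}{f_\theta}\le\frac1\mu\,\EE_0(f_{\theta'}-f_\theta)^2 .
\]
Under $P_0$ the coordinates are independent, with mean $0$ and variance $\alpha$. The monomials $X_S$ are thus orthogonal with $\EE_0X_S^2=\alpha^{|S|}$, and \eqref{eq:f} gives the claim. \ep

\paragraph{Proof of Theorem~\ref{th:lower}.}
The Bretagnolle--Huber inequality \citep[Lemma~2.6]{T09} says that $P(F)+Q(F^c)\ge\frac12e^{-D(Q\|P)}$ for all laws $P,Q$ and every event $F$. Take $F=\{\|\hat\theta-\theta\|_\infty\ge\epsilon\}$. It then suffices to find $\theta,\theta'\in\Theta_{a,b}$ with
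\[
\|\theta-\theta'\|_\infty\ge2\epsilon\qquad\text{and}\qquad t\,D(P_{\theta'}\|P_\theta)\le\ln\frac1{4\delta},
\]
because the error probabilities at $\theta$ and $\theta'$ will add up to at least $2\delta$.

\medskip\noindent\underline{Case $t\le T_1$.}
Let $v=\max(a,1/2)$ and $u=v+2\epsilon<1$, and take
\[
\theta=\Big(v,\ v,\ \frac{a^2}v,\ 0,\dots,0\Big),\qquad
\theta'=\Big(u,\ \frac{v^2}u,\ \frac{a^2u}{v^2},\ 0,\dots,0\Big).
\]
The products over $\{1,2\},\{2,3\},\{1,3\}$ are $v^2,a^2,a^2$ for $\theta$, and $v^2,a^2,a^2u^2/v^2$ for $\theta'$. All are at least $a^2$. In both vectors the entries lie in $[0,1]$ and the first two sum to at least $2v\ge1$. So $\theta,\theta'\in\Theta_{a,b}$, and their first entries differ by $2\epsilon$.

Only $S=\{1,3\}$ contributes in Lemma~\ref{lem:kl}, and $0\le\theta'_S-\theta_S\le a^2((1+4\epsilon)^2-1)\le12a^2\epsilon$. Also $f_\theta(x)=1+y_1y_2+y_2y_3+y_1y_3$ with $y_i=\theta_ix_i\in[-v,v]$. This is affine in each $y_i$, so its minimum over the cube is attained at a vertex and equals $1-v^2\ge\frac34(1-a)$. As required,
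\[
D(P_{\theta'}\|P_\theta)\le\frac{192\,\alpha^2a^4\epsilon^2}{1-a}.
\]

\noindent\underline{Case $t\le T_2$.}
Here $m=n-4\ge1$. Let $c=b/m$ and
\[
\theta=(a,a,-a,-a,c,\dots,c),\qquad\theta'=(-a,-a,a,a,c,\dots,c).
\]
These lie in $\Theta_{a,b}$, at distance $2a>2\epsilon$. Bound the first four factors of each product in \eqref{eq:f} below by $1-a$, and expand the others. Since $\binom mjc^j\le1/j!$,
\[
f_\theta\ge(1-a)^4\Big(1-\sum_{j\ge2\text{ even}}\binom mjc^j\Big)\ge(1-a)^4(2-\cosh1)\ge\tfrac25(1-a)^4 .
\]
For $|S|$ even, $\theta'_S=-\theta_S$ if $S$ meets both $\{1,\dots,4\}$ and $\{5,\dots,n\}$ in an odd number of elements, and $\theta'_S=\theta_S$ otherwise. The sum in Lemma~\ref{lem:kl} is therefore
\[
4\,(4\alpha a^2+4\alpha^3a^6)\sum_{j\text{ odd}}\binom mj(\alpha c^2)^j\le32\,\alpha a^2\sinh\frac{\alpha b^2}m .
\]
Using $\sinh z\le\frac65z$ on $[0,1]$, we obtain the required bound
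\[
D(P_{\theta'}\|P_\theta)\le\frac{96\,\alpha^2a^2b^2}{(n-4)(1-a)^4}.
\]
\ep

\section{Proof of Theorem 2}\label{app:upper}

We need three classical inequalities. First, an average of $m$ independent $\pm1$ variables of mean $x\in[-1,1]$ has moment generating function
\begin{equation}\label{eq:hoeff}
\Big(\cosh\frac\lambda m+x\sinh\frac\lambda m\Big)^m\le\exp\Big(\lambda x+\frac{\lambda^2}{2m}\Big),\qquad\lambda\in\mathbb R,
\end{equation}
by Hoeffding's lemma. Second, if $\EE e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, then $\PP(|Z|>z)\le2e^{-z^2/(2\sigma^2)}$ for $z>0$ (the Chernoff bound). Third, if $(g_s)_{s\in I}$ are positive numbers with average $\bar g$, and $J$ is a uniformly random $m$-element subset of $I$, then
\begin{equation}\label{eq:mac}
\EE\prod_{s\in J}g_s\le\bar g^{\,m}.
\end{equation}
This is Maclaurin's inequality, and also a special case of \citet[Theorem~4]{H63}. To prove it, replace two values $g<\bar g<g'$ by $\bar g$ and $g+g'-\bar g$. Their sum is unchanged and their product grows, so the left side does not decrease. After at most $|I|$ such steps all values equal $\bar g$.

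\paragraph{Proof of Lemma~\ref{lem:conc}.}
Fix $k$. Let $I$ be the set of tasks answered by $k$, and let $I_j\subseteq I$ be the set of those also answered by $j\ne k$. Write $\PP'$ and $\EE'$ for conditioning on $I$ and on the sizes $N_{jk}=|I_j|$. Under $\PP'$, the $I_j$ are independent uniformly random subsets of $I$ of these sizes. They are independent of $V$, whose law is unchanged. Let $N=\min_{j\ne k}N_{jk}$. We claim that
\begin{equation}\label{eq:tails}
\PP'(|E_{jk}|>\gamma)\le2e^{-\gamma^2N_{jk}/2},\qquad
\PP'\big(|R_k|>\gamma(\sqrt n+B)\big)\le2e^{-\gamma^2N/2}.
\end{equation}
Each bound is trivial if the count in its exponent is zero, so assume it is not. Then
\[
\hat C_{jk}=\frac1{N_{jk}}\sum_{s\in I_j}V_j(s)V_k(s).
\]
Given $I_j$, this is an average of independent signs of mean $\theta_j\theta_k$. The first bound follows from \eqref{eq:hoeff} and the Chernoff bound.

For the second, condition also on $V_k=(V_k(s))_{s\le t}$, and let $\bar\theta_k=|I|^{-1}\sum_{s\in I}V_k(s)$. Integrating over $V_j$, and then applying \eqref{eq:mac} and \eqref{eq:hoeff}, gives
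\begin{align*}
\EE'\big[e^{\lambda\hat C_{jk}}\mid V_k\big]
&=\EE'\Big[\prod_{s\in I_j}\Big(\cosh\frac\lambda{N_{jk}}+\theta_jV_k(s)\sinh\frac\lambda{N_{jk}}\Big)\,\Big|\,V_k\Big]\\
&\le\Big(\cosh\frac\lambda{N_{jk}}+\theta_j\bar\theta_k\sinh\frac\lambda{N_{jk}}\Big)^{N_{jk}}
\le\exp\Big(\lambda\theta_j\bar\theta_k+\frac{\lambda^2}{2N}\Big).
\end{align*}
Given $V_k$, each $\hat C_{jk}$ is a function of $(I_j,V_j)$, so these $n-1$ variables are independent. Multiplying over $j$,
\[
\EE'\big[e^{\lambda R_k}\mid V_k\big]\le\exp\Big(\lambda(B-\theta_k)(\bar\theta_k-\theta_k)+\frac{\lambda^2(n-1)}{2N}\Big).
\]
Now $\bar\theta_k$ is an average of $|I|\ge N$ independent signs of mean $\theta_k$, so \eqref{eq:hoeff} yields
\[
\EE'e^{\lambda R_k}\le\exp\Big(\frac{\lambda^2\big((B-\theta_k)^2+n-1\big)}{2N}\Big).
\]
Since $(B-\theta_k)^2+n-1\le B^2+2B+n\le(\sqrt n+B)^2$, the Chernoff bound proves \eqref{eq:tails}.

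It remains to average over the counts. We have $e^{-\gamma^2N/2}\le\sum_{j\ne k}e^{-\gamma^2N_{jk}/2}$. Each $N_{jk}$ is binomial with parameters $t$ and $\alpha^2$, and $1-e^{-z}\ge z/2$ on $[0,1]$, so
\[
\EE e^{-\gamma^2N_{jk}/2}=\big(1-\alpha^2(1-e^{-\gamma^2/2})\big)^t\le e^{-\alpha^2\gamma^2t/4}.
\]
A union bound over pairs and rows multiplies this by $2\binom n2+2n(n-1)\le3n^2$. \ep

\paragraph{Proof of Lemma~\ref{lem:det}.}
Put $\rho=\epsilon/8$ and $\eta=a^2\rho/3$, so that $|E_{ij}|\le\eta\le a^2/3$ for all $i\ne j$.

\medskip\noindent\underline{Absolute values.}
Fix $k$, and let $i,j$ be the pair that TE chooses for it. Some pair avoiding $k$ has true correlation at least $a^2$ in absolute value. Therefore
\[
|\hat C_{ij}|\ge a^2-\eta\ge\tfrac23a^2,\qquad|\theta_j|\ge|\theta_i\theta_j|\ge a^2-2\eta\ge\tfrac13a^2 .
\]
It follows that both numbers
\[
p=\frac{\theta_j\hat C_{ik}}{\hat C_{ij}}=\theta_k+\frac{\theta_jE_{ik}-\theta_kE_{ij}}{\hat C_{ij}},\qquad
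q=\frac{\hat C_{jk}}{\theta_j}=\theta_k+\frac{E_{jk}}{\theta_j}
\]
are within $3\eta/a^2=\rho$ of $\theta_k$. As $|\hat\theta_k|=\sqrt{|pq|}$ lies between $|p|$ and $|q|$,
\begin{equation}\label{eq:abs}
\big||\hat\theta_k|-|\theta_k|\big|\le\rho\qquad\text{for every }k.
\end{equation}

\noindent\underline{Signs.}
If $|\theta_k|\le3\rho$, then \eqref{eq:abs} gives $|\hat\theta_k-\theta_k|\le7\rho<\epsilon$, whichever sign is chosen. So fix $k$ with $|\theta_k|>3\rho$. By \eqref{eq:abs}, we need only show that $\hat\theta_k$ has the correct sign.

Let $\phi=\max_j|\theta_j|$, so that $\phi>3\rho$ and $\phi\ge a$. By \eqref{eq:ident}, \eqref{eq:abs} and $\rho\le B/16$, every $j$ satisfies
\[
|w_j-B\theta_j|\le|\hat\theta_j^2-\theta_j^2|+|R_j|\le\rho(2\phi+\rho)+\frac{aB}6\le\frac{7B\phi}{48}+\frac{B\phi}6\le\frac{B\phi}3 .
\]
Applying this to a worker with $|\theta_j|=\phi$ shows that $|w_{k^*}|\ge2B\phi/3$. Applying it to $k^*$ then shows that $\theta_{k^*}$ has the sign of $w_{k^*}$, and that $|\theta_{k^*}|\ge\phi/3>\rho$. Thus $\hat\theta_{k^*}$ is nonzero, by \eqref{eq:abs}, and has the correct sign. Finally, if $k\ne k^*$, then $|\theta_k\theta_{k^*}|>\rho\phi\ge\rho a\ge\eta$. So $\hat C_{kk^*}$ has the sign of $\theta_k\theta_{k^*}$, and $\hat\theta_k$ has the sign of $\theta_k$. \ep

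\paragraph{Proof of Theorem~\ref{th:upper}.}
Take
\[
\gamma=\min\Big(\frac{a^2\epsilon}{24},\ \frac{ab}{8\sqrt n}\Big).
\]
The condition $t\ge\max(T_1',T_2')$ is equivalent to $3n^2e^{-\alpha^2\gamma^2t/4}\le\delta$. Moreover, $\gamma(\sqrt n+B)\le ab/8+aB/24\le aB/6$. By Lemma~\ref{lem:conc}, the hypotheses of Lemma~\ref{lem:det} hold with probability at least $1-\delta$. \ep

\section{The original proofs: relation with prior work}\label{app:prior}

The following remarks are not used above. They concern two steps in the arXiv version of \citet{BC17}, and explain why we changed the first hard pair and the conditioning.

\paragraph{The first hard pair.}
Lemma~1(i) there takes $\theta=(1,a,a)$ and $\theta'=(1-2\epsilon,\frac a{1-2\epsilon},\frac a{1-2\epsilon})$, padded with zeros. It bounds their divergence by a universal multiple of $\alpha^2a^4\epsilon^2/(1-a)$. Let $n=3$ and $\alpha=1$. Each outcome $\pm(1,-1,-1)$ has probability $(1-a)^2/8$ under $\theta$, and gains $a^2\epsilon/2+O(\epsilon^2)$ under $\theta'$. A second-order expansion gives
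\[
\lim_{\epsilon\to0}\frac{D(P_{\theta'}\|P_\theta)}{\epsilon^2}\ge\frac{2a^4}{(1-a)^2},
\]
so the bound fails as $a\to1$. For our pair, the density $f_\theta$ is at least $\frac34(1-a)$.

\paragraph{The row sums.}
The original concentration proof conditions on all of $U$. In the notation of Appendix~\ref{app:upper}, it then uses
\[
\sum_{s\in I}\Big(\sum_{j\ne k}\frac{U_j(s)\theta_j}{N_{jk}}\Big)^2\le\frac1{N^2}\sum_{s\in I}\Big(\sum_{j\ne k}U_j(s)\theta_j\Big)^2 .
\]
This can fail when the reliabilities have both signs. Let $I=\{1,2,3\}$, and let three other workers of reliabilities $1,1,-1$ answer the tasks $\{1\}$, $\{2,3\}$ and $\{1,2,3\}$. The left side is $1/2$ and the right side is $0$. In our proof the conditional mean of $\hat C_{jk}$ is $\theta_j\bar\theta_k$ for every positive value of $N_{jk}$, so the cancellation among the $\theta_j$ is preserved exactly.

\end{document}
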